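\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\def\bA{{\mathbf A}}
\def\bD{{\mathbf D}}
\def\bE{{\mathbf E}}
\def\bR{{\mathbf R}}
\def\bh{{\mathbf h}}
\def\mR{{\mathbb R}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\rT{{\rm T}}
\def\sn{{|\!|\!|}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{\mathbf{var}}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\diag}{diag}

\title{Anisotropic Norm Bounded Real Lemma for Nonlinear\\ Discrete Time Varying Systems with Bounded Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonlinear discrete time varying system on a finite horizon, with continuously differentiable right-hand sides whose derivatives are bounded. Its input is the sum of an operating signal, possibly random, and a noise of unknown law whose anisotropy given that signal is at most $a$. We define the $a$-anisotropic norm as the worst-case root mean square gain from the noise to the fluctuation of the output. For linear systems this is the usual norm. For $a>0$, and apart from one degenerate case, we prove that the norm is at most $\gamma$ if and only if the linearizations along all trajectories pass the Riccati and determinant test of the linear theory with one common value of its scalar parameter. This extends the anisotropic norm bounded real lemma of Maximov, Kurdyukov and Vladimirov to nonlinear systems without conservatism. Testing each linearization separately can underestimate the norm by a factor of up to $\sqrt{1+\re^{-2a/\ell}}$, where $\ell$ is the total dimension of the noise, and this factor is sharp as the horizon grows. For contracting time invariant systems with uniformly continuous derivatives and a uniform return property, the discrepancy vanishes on long horizons at any fixed positive anisotropy rate.
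\end{abstract}

\section{Introduction}

A bound on the response of a system to white Gaussian noise may fail when the noise is correlated or non-Gaussian, whereas the induced norm guards against disturbances that may never occur. Anisotropy-based theory \citep{VKS95,VDK06} interpolates between these two models. It restricts the relative entropy of the noise with respect to the isotropic Gaussian laws by a level $a$, and measures performance by the largest root mean square (RMS) gain under this restriction, the $a$-anisotropic norm.

For linear time varying systems on a finite horizon, \citet{MKV12} proved the Anisotropic Norm Bounded Real Lemma (ANBRL). It characterizes a bound on the norm by a forward Riccati equation with a scalar parameter $q$, together with a determinant inequality. Time invariant and convex forms are given by \citet{KMT10} and \citet{TKT11}. Later work treats controller synthesis \citep{TT17}, noncentred disturbances and multiplicative noise \citep{Y21}, and continuous time \citep{V19}; see the survey by \citet{KABG21}. In all these settings the output is linear in the disturbance. The gain then depends only on second moments, which reduces the analysis to Gaussian laws. That reduction is unavailable for a nonlinear system.

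The present paper removes the assumption of linearity, for continuously differentiable systems with bounded derivatives. We measure the gain from the noise to the output fluctuation about an arbitrary, possibly random, operating input. Theorem~\ref{th:main} gives an exact formula for the resulting norm. For $a>0$, outside one degenerate case, it also gives a necessary and sufficient criterion: the linear ANBRL must hold along every trajectory \emph{with the same $q$}. An optimization over probability laws of any shape and amplitude is thus replaced by a deterministic condition. For odd systems the criterion also bounds the ordinary, uncentred RMS gain. The condition ranges over all trajectories, and two corollaries derive finite tests from it. Theorem~\ref{th:det} determines the worst-case cost of the common $q$ and bounds the effect of allowing random operating inputs. We know of no earlier exact state-space criterion for the anisotropic norm of a nonlinear system.

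The two extreme cases are known. At $a=0$ the upper bound is the Gaussian Poincar\'e inequality. As $a\to+\infty$ it becomes the principle that the linearizations determine the incremental gain; see, for example, \citet{KT21}. Relative entropy duality \citep{DJP00} also applies to nonlinear systems, but it leads to exponential moments of the nonlinear output, which still have to be evaluated.

For intermediate $a$ we use an entropy--variance inequality assembled from known tools. Its proof combines the weighted Poincar\'e inequality for moment maps of \citet{F19} with the entropy form of the functional Santal\'o inequality, which underlies the results of \citet{AKSW12} and \citet{F18}. A close geometric relative is the sharp bound on the pseudo-Euclidean volume of spacelike graphs in \citet[Section~4]{CLXX26}, proved there by means of maximal graphs. We claim no priority for this kind of inequality. Our contribution is the criterion and its consequences.

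Section~\ref{sec:sys} describes the systems. Sections~\ref{sec:aniso} and~\ref{sec:norm} introduce the conditional anisotropy and the norm. Section~\ref{sec:main} proves the nonlinear ANBRL. Section~\ref{sec:det} deals with deterministic operating inputs, Section~\ref{sec:lim} with the extreme anisotropy levels, and Section~\ref{sec:concl} concludes. Two subsidiary lemmas are proved in the appendices.

\section{Class of systems being considered}
\label{sec:sys}

On the time interval $[0,N]$, let a state $x_k\in\mR^n$ and an output $z_k\in\mR^r$ be produced from an input $v_k\in\mR^m$ by
\begin{equation}
\label{sys}
 x_{k+1}=f_k(x_k,v_k),\qquad z_k=g_k(x_k,v_k),\qquad x_0=0.
\end{equation}
Throughout, $f_k$ and $g_k$ are continuously differentiable with bounded derivatives. Stacking the inputs and the outputs identifies the system with a map
\[
 F:\mR^{\ell}\to\mR^{r(N+1)},\qquad \ell:=m(N+1).
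\]
A deterministic input $u=(u_0,\ldots,u_N)\in\mR^\ell$ generates a trajectory $x_k(u)$. The linearization along it has the matrices
\begin{equation}
\label{ABCD}
 \begin{bmatrix}A_k&B_k\\ C_k&D_k\end{bmatrix}
 :=
 \begin{bmatrix}\partial_xf_k&\partial_vf_k\\ \partial_xg_k&\partial_vg_k\end{bmatrix}(x_k(u),u_k).
\end{equation}
By the chain rule, the Jacobian matrix $J(u):=F'(u)$ is the input-output matrix of this linear system. It is block lower triangular, with diagonal blocks $D_k$ and blocks $C_jA_{j-1}\cdots A_{k+1}B_k$ for $j>k$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius and operator norms, and put
\[
 \Lambda(u):=J(u)^\rT J(u),\qquad L:=\sup_u\|J(u)\|_\infty<+\infty .
\]
Thus $L$ is the Lipschitz constant, or incremental gain, of $F$.

\section{Conditional anisotropy of random vectors}
\label{sec:aniso}

Let $U$ and $W$ be random vectors in $\mR^\ell$. Suppose that $\bE|W|^2<+\infty$ and that the conditional law $P_{W\mid U}$ almost surely has a density. The average of its differential entropy is denoted by $\bh(W\mid U)\in[-\infty,+\infty)$. Let $\bD$ be the relative entropy and $\mathcal N(0,\Sigma)$ the centred Gaussian law with covariance $\Sigma$.

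\begin{definition}
The anisotropy of $W$ given $U$ is
\begin{equation}
\label{aniso}
 \bA(W\mid U):=\inf_{\lambda>0}\bE\,\bD\big(P_{W\mid U}\,\|\,\mathcal N(0,\lambda I_\ell)\big)
 =\frac\ell2\ln\frac{2\pi\re\,\bE|W|^2}{\ell}-\bh(W\mid U).
\end{equation}
\end{definition}

For deterministic $U$ this is the anisotropy $\bA(W)$ of \citet{VDK06}. In general it exceeds $\bA(W)$ by the mutual information of $U$ and $W$, so any dependence of the noise on $U$ uses part of the anisotropy budget. Multiplying $W$ by a nonzero constant does not change (\ref{aniso}).

Suppose that $U$ takes finitely many distinct values $u^i$ with probabilities $p_i$, and that $W$ has the law $\mathcal N(0,\Sigma_i)$ given $U=u^i$. The choice $\lambda=1$ in (\ref{aniso}) yields
\begin{equation}
\label{mix}
 \bA(W\mid U)\le\sum_ip_i\,d(\Sigma_i),\qquad d(\Sigma):=\tfrac12\big(\Tr(\Sigma-I)-\ln\det\Sigma\big).
\end{equation}

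We write $\var\xi:=\bE|\xi-\bE\xi|^2$ for the total variance of a random vector, and $\var(\xi\mid U)$ for its conditional version. The next lemma takes the place of the reduction to Gaussian inputs. It is proved in Appendix~\ref{app:ent}.

\begin{lem}
\label{lem:ent}
Let $\eta>L^2$, and let $V$ be a square integrable random vector in $\mR^\ell$ with a density and finite differential entropy $\bh(V)$. Then
\begin{equation}
\label{ent}
 \eta\var V-\var F(V)\ge\frac{\ell}{2\pi\re}
 \exp\frac{2\bh(V)+\bE\ln\det(\eta I_\ell-\Lambda(V))}{\ell}.
\end{equation}
\end{lem}

Equality holds when $F$ is linear and $V$ is Gaussian with covariance proportional to $(\eta I_\ell-\Lambda)^{-1}$. These are the worst-case inputs of the linear theory.

\section{$a$-anisotropic norm of nonlinear maps}
\label{sec:norm}

We regard $U$ as an operating input and $W$ as a noise added to it. The RMS gain from the noise to the output fluctuation is
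\[
 \bR(F,U,W):=\sqrt{\frac{\bE\var(Z\mid U)}{\bE|W|^2}},\qquad Z:=F(U+W).
\]

\begin{definition}
For $a\ge0$, the $a$-anisotropic norm of $F$ is
\begin{equation}
\label{norm}
 \sn F\sn_a:=\sup\{\bR(F,U,W):\ \bA(W\mid U)\le a\}.
\end{equation}
The same supremum over deterministic $U$ only is denoted by $\sn F\sn_a^{\rm det}$. We also put $\sn F\sn_a^{\rm lin}:=\sup_u\sn J(u)\sn_a$.
\end{definition}

Being a supremum of seminorms in $F$, (\ref{norm}) is a seminorm. It ignores constant offsets of the output. By dominated convergence, $(F(U+tW)-F(U))/t\to J(U)W$ in mean square as $t\to0$. Since the anisotropy is scale invariant, it follows that
\begin{equation}
\label{small}
 \bE\var(J(U)W\mid U)\le\sn F\sn_a^2\,\bE|W|^2\qquad\text{whenever }\bA(W\mid U)\le a .
\end{equation}

\begin{lem}
\label{lem:norm}
\begin{itemize}
\item[(a)] If $F(-v)=-F(v)$ for all $v$, then $\bE|F(W)|^2\le(\sn F\sn_a^{\rm det})^2\,\bE|W|^2$ whenever $\bA(W)\le a$.
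\item[(b)] If $F$ is linear, then $\sn F\sn_a$ and $\sn F\sn_a^{\rm det}$ both equal the usual anisotropic norm, that is, the supremum of $(\bE|FW|^2/\bE|W|^2)^{1/2}$ over $\bA(W)\le a$.
\item[(c)] In general, $\sn F\sn_a^{\rm lin}\le\sn F\sn_a^{\rm det}\le\sn F\sn_a\le L$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Multiply $W$ by an independent symmetric random sign. This preserves $\bE|W|^2$ and $\bE|F(W)|^2$, centres $F(W)$, and does not decrease $\bh(W)$. Now take $U=0$.

(b) By (a), the usual norm is at most $\sn F\sn_a^{\rm det}\le\sn F\sn_a$. The reverse bound follows from $\bE\var(FW\mid U)\le\bE|FW|^2$ and $\bA(W)\le\bA(W\mid U)$.

(c) The first inequality follows from (b) and the argument for (\ref{small}) with deterministic $U$. The second is immediate, and the third follows from $|Z-F(U)|\le L|W|$.
\end{proof}

\section{Anisotropic norm bounded real lemma}
\label{sec:main}

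Given $q>0$ and $u\in\mR^\ell$, we run the Riccati equation of \citet{MKV12} with the coefficients (\ref{ABCD}):
\begin{align}
\label{RicR}
 R_{k+1}&=A_kR_kA_k^\rT+qB_kB_k^\rT+M_kS_kM_k^\rT,\qquad R_0=0,\\
\label{RicM}
 M_k&=-(A_kR_kC_k^\rT+qB_kD_k^\rT)S_k^{-1},\\
\label{RicS}
 S_k&=I_r-C_kR_kC_k^\rT-qD_kD_k^\rT .
\end{align}
It evolves forward in time together with (\ref{sys}). We write $S_k(q,u)$ to show the dependence on $q$ and $u$, and abbreviate
\[
 c:=\re^{-2a/\ell}\in(0,1].
\]

\begin{thm}
\label{th:main}
Let $F$ be the system (\ref{sys}), with $f_k,g_k$ continuously differentiable and having bounded derivatives. Then, for every $a\ge0$,
\begin{equation}
\label{formula}
 \sn F\sn_a^2=\inf_{0<q<L^{-2}}\ \sup_{u\in\mR^\ell}\ \frac1q\Big(1-c\prod_{k=0}^N(\det S_k(q,u))^{1/\ell}\Big).
\end{equation}
Let $a>0$ and $\gamma>0$, and exclude the degenerate case $\sn F\sn_a=L=\gamma$. Then $\sn F\sn_a\le\gamma$ if and only if there is a $q\in(0,\gamma^{-2})$ such that, for every $u\in\mR^\ell$, the matrices $S_0(q,u),\ldots,S_N(q,u)$ are positive definite and
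\begin{equation}
\label{crit}
 \sum_{k=0}^N\ln\det S_k(q,u)\ge m(N+1)\ln(1-q\gamma^2)+2a .
\end{equation}
The ``if'' part holds for all $a\ge0$ and $\gamma>0$ without exception.
\end{thm}

Before the proof, we compare the theorem with its linear predecessor. For a linear system the matrices (\ref{ABCD}) do not depend on $u$, and by Lemma~\ref{lem:norm}(b) we recover the ANBRL of \citet{MKV12}. The degenerate case is then that of a scalar matrix $\Lambda$, which their proof also sets aside. It has to be excluded, because the identity system has norm $1$ but violates (\ref{crit}) for $\gamma=1$ and $a>0$. For odd systems, Lemma~\ref{lem:norm}(a) shows that the criterion also gives $\bE|F(W)|^2\le\gamma^2\bE|W|^2$ for every $W$ with $\bA(W)\le a$.

\begin{proof}
Define
\[
 G(\eta,u):=\eta-c\,(\det(\eta I_\ell-\Lambda(u)))^{1/\ell}\quad\text{for }\eta\ge\|J(u)\|_\infty^2,
\]
and $\Psi(\eta):=\sup_uG(\eta,u)$ for $\eta\ge L^2$. For $\eta'\ge\eta$ we have
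\begin{equation}
\label{G}
 (1-c)\eta\le G(\eta,u)\le\eta,\qquad G(\eta',u)\le G(\eta,u)+(1-c)(\eta'-\eta),
\end{equation}
the last bound being Minkowski's determinant inequality.

\emph{Step 1: $\sn F\sn_a^2\le\Psi(\eta)$ for all $\eta\ge L^2$.} By (\ref{G}), it suffices to treat $\eta>L^2$. Write $\Psi(\eta)=\eta-c\delta$, where $\delta:=\inf_u(\det(\eta I_\ell-\Lambda(u)))^{1/\ell}$. Let $\bA(W\mid U)\le a$. For almost every value $u$ of $U$, the conditional law of $W$ has a finite second moment and a finite entropy $h(u)$. Lemma~\ref{lem:ent}, applied to $V=u+W$ under this law, gives
\[
 \eta\,\bE(|W|^2\mid U)-\var(Z\mid U)\ge\frac{\ell\delta}{2\pi\re}\,\re^{2h(U)/\ell}.
\]
Taking expectations and using Jensen's inequality and (\ref{aniso}), we obtain
\[
 \eta\,\bE|W|^2-\bE\var(Z\mid U)\ge\frac{\ell\delta}{2\pi\re}\,\re^{2\bh(W\mid U)/\ell}
 =\delta\,\re^{-2\bA(W\mid U)/\ell}\,\bE|W|^2\ge c\delta\,\bE|W|^2 .
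\]
Hence $\bR(F,U,W)^2\le\Psi(\eta)$.

\emph{Step 2: a common multiplier for $a>0$.} Let $\gamma\ge\sn F\sn_a$. To each pair $(u,\Sigma)$ with $\Sigma\succ0$, assign the numbers
\[
 \beta:=\Tr((\Lambda(u)-\gamma^2I_\ell)\Sigma),\qquad \mu:=2(d(\Sigma)-a).
\]
For any two pairs $(u^i,\Sigma_i)$ and weights $p_i\ge0$ with $p_1+p_2=1$,
\begin{equation}
\label{two}
 p_1\mu_1+p_2\mu_2\le0\quad\Longrightarrow\quad p_1\beta_1+p_2\beta_2\le0 .
\end{equation}
For $u^1\ne u^2$ this follows from (\ref{mix}) and (\ref{small}), and for $u^1=u^2$ from the continuity of $\Lambda$. The rest of this step uses only (\ref{two}).

Taking $p_1=1$ shows that $\mu\le0$ implies $\beta\le0$. Pairs with $\mu<0$ exist, since $\mu=-2a$ for $\Sigma=I_\ell$. Therefore
\[
 \kappa:=\inf\{\beta/\mu:\ \mu<0\}
\]
is finite and nonnegative. If $\mu_1<0<\mu_2$, the weights with $p_1\mu_1+p_2\mu_2=0$ turn (\ref{two}) into $\beta_2/\mu_2\le\beta_1/\mu_1$. It follows that $\beta\le\kappa\mu$ for every pair, whatever the sign of $\mu$.

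If $\kappa=0$, then $\Lambda(u)\preccurlyeq\gamma^2I_\ell$ for all $u$, and so $\Psi(L^2)\le L^2\le\gamma^2$. If $\kappa>0$, put $\eta:=\gamma^2+\kappa$. The inequality $\beta\le\kappa\mu$ then reads
\[
 \Tr((\eta I_\ell-\Lambda(u))\Sigma)-\kappa\ln\det\Sigma\ge\kappa(\ell+2a)\qquad\text{for all }u\text{ and }\Sigma\succ0 .
\]
This forces $\eta I_\ell\succ\Lambda(u)$. Indeed, if $\xi^\rT(\eta I_\ell-\Lambda(u))\xi\le0$ for some $\xi\neq0$, the left-hand side tends to $-\infty$ along $\Sigma=I_\ell+t\xi\xi^\rT$ as $t\to+\infty$. Substituting $\Sigma=\kappa(\eta I_\ell-\Lambda(u))^{-1}$ gives
\[
 \ln\det(\eta I_\ell-\Lambda(u))\ge\ell\ln\kappa+2a,
\]
that is, $G(\eta,u)\le\gamma^2$. Thus, for $\kappa>0$,
\begin{equation}
\label{cert}
 \eta>\gamma^2,\qquad \eta I_\ell\succ\Lambda(u)\ \text{ for all }u,\qquad\Psi(\eta)\le\gamma^2 .
\end{equation}
In both cases $\Psi$ takes a value not exceeding $\gamma^2$.

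\emph{Step 3: the value of the norm.} Steps 1 and 2, with $\gamma=\sn F\sn_a$, show that
\begin{equation}
\label{min}
 \sn F\sn_a^2=\min_{\eta\ge L^2}\Psi(\eta)\qquad\text{for }a>0.
\end{equation}
For $a=0$, (\ref{small}) with a standard Gaussian $W$ gives $\sn F\sn_0^2\ge\sup_u\Tr\Lambda(u)/\ell$. The bounds $1-\re^{-t}\le t$ and $-\ln(1-t)\le t/(1-t)$ give, for $\eta>L^2$,
\[
 G(\eta,u)\le-\frac\eta\ell\ln\det(I_\ell-\Lambda(u)/\eta)\le\frac{\eta}{\eta-L^2}\,\frac{\Tr\Lambda(u)}{\ell}.
\]
Letting $\eta\to+\infty$ and using Step 1, we get
\begin{equation}
\label{zero}
 \sn F\sn_0^2=\inf_{\eta>L^2}\Psi(\eta)=\frac1\ell\sup_u\|J(u)\|_2^2 .
\end{equation}
In view of (\ref{G}), it follows that $\sn F\sn_a^2=\inf_{\eta>L^2}\Psi(\eta)$ for every $a\ge0$.

\emph{Step 4: passage to state space.} Let $q=1/\eta$. By Lemma~\ref{lem:ric} in Appendix~\ref{app:ric}, the matrices $S_k(q,u)$ are all positive definite exactly when $\eta I_\ell\succ\Lambda(u)$, and then
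\[
 G(\eta,u)=\frac1q\Big(1-c\prod_{k=0}^N(\det S_k(q,u))^{1/\ell}\Big).
\]
This proves (\ref{formula}). It also shows that the conditions on $q$ in the theorem are equivalent to (\ref{cert}), which implies $\sn F\sn_a\le\gamma$ by Step 1.

Conversely, let $a>0$ and $\sn F\sn_a\le\gamma$. If $\gamma<L$, then $\kappa>0$ in Step 2, and (\ref{cert}) holds. If $\gamma>L$, then $\Psi(\eta)\le\eta-c(\eta-L^2)<\gamma^2$ for $\eta$ slightly larger than $\gamma^2$. If $\gamma=L$, then $\sn F\sn_a<\gamma$ by assumption, and Step 3 provides $\eta>L^2$ with $\Psi(\eta)<\gamma^2$. So (\ref{cert}) holds in every case.
\end{proof}

The criterion involves infinitely many trajectories. The following corollaries reduce it to finitely many conditions. The first uses the familiar device of a common solution to a Riccati inequality.

\begin{cor}
\label{cor:vertex}
Suppose that, for each $k$, the Jacobian matrix of $(f_k,g_k)$ takes values in the convex hull of a finite set $\mathcal K_k$. Let $0<q<\gamma^{-2}$, let $P_0,\ldots,P_{N+1}\succcurlyeq0$, and let real numbers $s_k$ satisfy $\sum_{k=0}^Ns_k\ge\ell\ln(1-q\gamma^2)+2a$. Suppose that, for all $k$ and all $K\in\mathcal K_k$, the matrix
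\begin{equation}
\label{lmi}
 \diag(P_{k+1},I_r)-K\diag(P_k,qI_m)K^\rT
\end{equation}
is positive semidefinite and its lower right $r\times r$ block has determinant at least $\re^{s_k}$. Then $\sn F\sn_a\le\gamma$.
\end{cor}

\begin{proof}
The matrix (\ref{lmi}) is concave in $K$, and $\ln\det$ is increasing and concave. Both hypotheses therefore hold for the matrix (\ref{ABCD}) along any trajectory. Assume $R_k\preccurlyeq P_k$, which is true for $k=0$. Replacing $P_k$ by $R_k$ can only increase (\ref{lmi}). Its lower right block becomes $S_k$, so $S_k\succ0$ and $\ln\det S_k\ge s_k$. The Schur complement of this block is $P_{k+1}-R_{k+1}$, which is therefore positive semidefinite. Induction gives (\ref{crit}).
\end{proof}

\begin{cor}
\label{cor:pos}
Suppose that the absolute values of the entries of (\ref{ABCD}) are bounded, for all $u$, by the corresponding entries of $\bar A_k,\bar B_k,\bar C_k,\bar D_k$. Let $\bar F$ be the linear system with these matrices. Then $\sn F\sn_a\le\sn\bar F\sn_a$. If $J(u)=\bar F$ for some $u$, then $\sn F\sn_a^{\rm det}=\sn F\sn_a=\sn\bar F\sn_a$.
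\end{cor}

\begin{proof}
The entries of $J(u)$ are dominated in absolute value by those of $\bar F$. Hence $L\le\|\bar F\|_\infty$ and $\Tr(\Lambda(u)^j)\le\Tr((\bar F^\rT\bar F)^j)$ for all $j\ge1$. For $\eta>\|\bar F\|_\infty^2$, the expansion
\[
 -\ln\det(I_\ell-\Lambda/\eta)=\sum_{j\ge1}\frac{\Tr(\Lambda^j)}{j\eta^j}
\]
shows that $\Psi(\eta)$ for $F$ is at most $\Psi(\eta)$ for $\bar F$. Now apply Step 3 above and Lemma~\ref{lem:norm}(c).
\end{proof}

For example, consider the recurrent network
\[
 x_{k+1}=\tanh(\bar A_kx_k+\bar B_kv_k),\qquad z_k=\bar C_kx_k+\bar D_kv_k,
\]
with entrywise nonnegative matrices and $\tanh$ acting entrywise. Here $J(0)=\bar F$, so the Riccati equation at $u=0$ determines the norm exactly. The network is odd, and so the same number is its worst-case uncentred RMS gain under $\bA(W)\le a$.

\section{Deterministic operating inputs}
\label{sec:det}

Applying the linear ANBRL to each linearization with its own $q$ computes $\sn F\sn_a^{\rm lin}$. By Lemma~\ref{lem:norm}(c), the gain $\sn F\sn_a^{\rm det}$ lies between this quantity and (\ref{formula}). The next theorem shows how far apart they can be. In particular, testing the linearizations separately does not give a valid bound, even for deterministic operating inputs.

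\begin{thm}
\label{th:det}
\begin{itemize}
\item[(a)] For every system of Section~\ref{sec:sys} and every $a>0$,
\[
 \sn F\sn_a^{\rm lin}\le\sn F\sn_a^{\rm det}\le\sn F\sn_a\le\sqrt{1+\re^{-2a/\ell}}\ \sn F\sn_a^{\rm lin}.
\]
\item[(b)] For every $\alpha>0$ there are horizons $N$ and odd systems with $n=m=r=1$ for which, at $a=\alpha(N+1)$, the ratio $\sn F\sn_a^{\rm det}/\sn F\sn_a^{\rm lin}$ is arbitrarily close to $\sqrt{1+\re^{-2\alpha}}$.
\item[(c)] Let $f_k=f$ and $g_k=g$ have bounded, uniformly continuous derivatives, with $\sup\|\partial_xf\|_\infty<1$. Assume the following return property: for each $\delta>0$ there is a $\tau\ge1$ such that every reachable state can be steered into the ball $|x|\le\delta$ in $\tau$ steps. Let $F_T$ be the system on $[0,T-1]$, and let $\alpha>0$. Then $\sn F_T\sn_{\alpha T}^{\rm lin}$, $\sn F_T\sn_{\alpha T}^{\rm det}$ and $\sn F_T\sn_{\alpha T}$ converge to the same finite limit as $T\to+\infty$.
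\end{itemize}
\end{thm}

Under the contraction assumption, the return property holds, for instance, if $f$ is bounded and $f(0,0)=0$, or if $f$ is linear and controllable.

\begin{proof}
(a) Only the last inequality is new. Put $\nu:=\sn F\sn_a^{\rm lin}$ and $\eta_*:=\nu^2/(1-c)$. By (\ref{min}) for the linear system $J(u)$, there is an $\eta_u\ge\|J(u)\|_\infty^2$ with $G(\eta_u,u)\le\nu^2$. By (\ref{G}), $G(\eta_u,u)\le\eta_u\le\eta_*$. Hence $\eta_*\ge L^2$, and
\[
 G(\eta_*,u)\le G(\eta_u,u)+\nu^2-(1-c)\eta_u\le\nu^2+c\,G(\eta_u,u)\le(1+c)\nu^2 .
\]
Therefore $\sn F\sn_a^2\le\Psi(\eta_*)\le(1+c)\nu^2$.

(b) Here $\ell=N+1$ and $c=\re^{-2\alpha}$. Choose $\sigma>0$ so that $E:=\diag(\sigma,0,\ldots,0)$ has $\sn E\sn_a=1$. For any $\eta>1$, (\ref{min}) gives $\sigma^{-2}\le\eta-c(\eta^{\ell-1}(\eta-1))^{1/\ell}$, and the right-hand side tends to $(1-c)\eta$ as $N\to+\infty$. Thus
\begin{equation}
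\label{sigma}
 \liminf_{N\to+\infty}(1-c)\sigma^2\ge1 .
\end{equation}
For $s>0$, let $\chi(v):=s\tanh(v/s)$. Let $\theta:\mR\to[0,1]$ be smooth, even and compactly supported, with $\theta=1$ on $[-s,s]$ and $|\theta'|\le s^{-2}$. Consider the odd system that stores $v_0$ in its state and has the outputs
\[
 z_0=\sigma\int_0^{v_0}(1-\theta(y))\,\rd y,\qquad z_k=\theta(v_0)\chi(v_k),\quad 1\le k\le N .
\]
Its Jacobian matrix is the convex combination
\[
 (1-\theta(u_0))E+\theta(u_0)\diag(0,\chi'(u_1),\ldots,\chi'(u_N))
\]
plus a matrix with a single nonzero column, of length at most $\sqrt N/s$. Hence $\sn F\sn_a^{\rm lin}\le1+\sqrt N/s$.

Now take $U=0$ and $W=\Gamma+(\xi,0,\ldots,0)^\rT$, where $\Gamma$ is standard Gaussian. The variable $\xi$ is independent of $\Gamma$, equals $\pm t$ with probability $p/2$ each, and is zero otherwise. We set $pt^2=\ell(1/c-1)$. Then $\bE|W|^2=\ell/c$ and $\bh(W)\ge\bh(\Gamma)$, so $\bA(W)\le a$. By symmetry, $\bE Z=0$.

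Let $t\to+\infty$, so that $p\to0$. Since $z_0-\sigma v_0$ is bounded, $\liminf\bE z_0^2\ge\sigma^2\ell(1/c-1)$. For $k\ge1$ we have $\bE z_k^2\ge(1-p)\,\bE(\theta(\Gamma_0)^2)\,\bE(\chi(\Gamma_1)^2)$. Consequently,
\[
 (\sn F\sn_a^{\rm det})^2\ge(1-c)\sigma^2+\frac{cN}{N+1}\,\bE(\theta(\Gamma_0)^2)\,\bE(\chi(\Gamma_1)^2).
\]
Both expectations tend to $1$ as $s\to+\infty$. Letting first $s$ and then $N$ tend to infinity, and using (\ref{sigma}) and (a), proves the claim.

(c) From any initial state, the Jacobian matrix of the $T$-step input-output map is $\mathsf D+\mathsf C(I-\mathsf S\mathsf A)^{-1}\mathsf S\mathsf B$. Here $\mathsf S$ is the delay and $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ are the block diagonal matrices formed from (\ref{ABCD}). Since $\|\mathsf A\|_\infty\le\sup\|\partial_xf\|_\infty<1$, this expression is bounded and is Lipschitz in these four matrices, uniformly in $T$. In particular, the three sequences are bounded.

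Two trajectories with the same input that start within distance $\delta$ remain within that distance. Given $\varepsilon>0$, uniform continuity therefore provides a $\delta>0$ such that moving the initial state from $0$ to any $|x|\le\delta$ changes the Jacobian matrix by at most $\varepsilon$ in operator norm, for all $T$ and $u$. Fix the corresponding return time $\tau$.

Fix $T$ and $\gamma$ with $\varepsilon<\gamma<\sn F_T\sn_{\alpha T}$. The implication (\ref{two}) must fail for $F_T$, since otherwise Steps 1 and 2 would give $\sn F_T\sn_{\alpha T}\le\gamma$. So there are $u^i,\Sigma_i,p_i$, $i=1,2$, with
\[
 \sum_ip_id(\Sigma_i)\le\alpha T,\qquad\sum_ip_i\Tr(\Lambda(u^i)\Sigma_i)>\gamma^2b,\qquad b:=\sum_ip_i\Tr\Sigma_i .
\]
We have $d(\Sigma)\ge-\frac{mT}2\big(1+\ln\frac{\Tr\Sigma}{mT}\big)$, so Jensen's inequality gives $b\ge mT\re^{-1-2\alpha/m}$.

Divide a long horizon $T'$ into $j:=\lfloor T'/(T+\tau)\rfloor$ blocks of length $T$, each followed by a gap of length $\tau$, and a remainder. Assign type $i$ to $j_i$ of the blocks, with $j_i/j\to p_i$ as $T'\to+\infty$. Let the operating input $u$ equal $u^i$ on blocks of type $i$, steer the state into $|x|\le\delta$ during each gap, and vanish on the remainder. Let $W$ be centred Gaussian with a block diagonal covariance $\Sigma$, equal to $\Sigma_i$ on blocks of type $i$ and to the identity elsewhere. For large $T'$,
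\[
 \bA(W)\le\sum_ij_id(\Sigma_i)\le j(\alpha T+o(1))\le\alpha T',\qquad\bE|W|^2=j(b+m\tau+o(1)).
\]
Keep only the $j$ diagonal blocks of $J(u)\Sigma^{1/2}$ that correspond to the time blocks. The choice of $\delta$ and the triangle inequality give
\[
 (\bE|J(u)W|^2)^{1/2}=\|J(u)\Sigma^{1/2}\|_2\ge\sqrt j\,\big((\gamma-\varepsilon)\sqrt b-o(1)\big).
\]
Letting $T'\to+\infty$ and then $\gamma\uparrow\sn F_T\sn_{\alpha T}$, we obtain
\[
 \liminf_{T'\to+\infty}\sn F_{T'}\sn_{\alpha T'}^{\rm lin}\ge\frac{\sn F_T\sn_{\alpha T}-\varepsilon}{\sqrt{1+\tau\re^{1+2\alpha/m}/T}} .
\]
This is trivially true when $\sn F_T\sn_{\alpha T}\le\varepsilon$. Take the upper limit in $T$, let $\varepsilon\to0$, and apply Lemma~\ref{lem:norm}(c).
\end{proof}

\section{Zero and infinite anisotropy limits}
\label{sec:lim}

At $a=0$, (\ref{zero}) identifies the norm with the largest scaled $\mathcal H_2$ norm of a linearization. It also shows why the output must be centred when the system is not odd. For $N=0$, the map $F(v)=\sqrt{1+|v|^2}-1$ on $\mR^\ell$ has $\sn F\sn_0=\ell^{-1/2}$. Yet $\bE(F(W)^2)/\bE|W|^2\to1$ when $W$ has the law $\mathcal N(0,\lambda I_\ell)$ and $\lambda\to+\infty$.

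At the other extreme, (\ref{G}) and (\ref{min}) give
\[
 \sqrt{1-\re^{-2a/\ell}}\ L\le\sn F\sn_a\le L,
\]
so the norm tends to the incremental gain as $a\to+\infty$. The left-hand side of (\ref{crit}) is nonpositive, which confines $q$ to $[(1-c)\gamma^{-2},\gamma^{-2})$, as in the linear case. Hence $q\to\gamma^{-2}$, and (\ref{RicR})--(\ref{RicS}) become the $\mathcal H_\infty$ Riccati equations of the linearizations.

\section{Conclusion}
\label{sec:concl}

For continuously differentiable systems with bounded derivatives on a finite horizon, we have expressed the anisotropic norm (\ref{norm}) exactly through the forward Riccati equations of the linearizations. The resulting criterion contains the linear ANBRL, and differs from it only in requiring one parameter $q$ to serve all trajectories.

If the operating input is deterministic, the criterion remains sufficient and overestimates the gain by a factor of at most $\sqrt{1+\re^{-2a/\ell}}$. It is exact in the equality case of Corollary~\ref{cor:pos}, and asymptotically exact for the time invariant systems of Theorem~\ref{th:det}(c). For a general system, verifying it exactly is a global optimization over trajectories, while Corollary~\ref{cor:vertex} gives a finite sufficient test.

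\begin{thebibliography}{99}\small

\bibitem[Artstein-Avidan et~al.(2012)]{AKSW12}
S.~Artstein-Avidan, B.~Klartag, C.~Sch\"utt and E.~Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 262, 4181--4204, 2012.

\bibitem[Berman and Berndtsson(2013)]{BB13}
R.J.~Berman and B.~Berndtsson. Real Monge--Amp\`ere equations and K\"ahler--Ricci solitons on toric log Fano varieties. \emph{Ann. Fac. Sci. Toulouse Math.}, 22(4), 649--711, 2013.

\bibitem[Brascamp and Lieb(1976)]{BL76}
H.J.~Brascamp and E.H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 366--389, 1976.

\bibitem[Chen et~al.(2026)]{CLXX26}
S.~Chen, Y.~Li, D.~Xi and Z.-F.~Xu. The many-body Blaschke--Santal\'o type inequality via optimal transport. arXiv:2606.30579, 2026.

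\bibitem[Dupuis et~al.(2000)]{DJP00}
P.~Dupuis, M.R.~James and I.R.~Petersen. Robust properties of risk-sensitive control. \emph{Math. Control Signals Systems}, 13, 318--332, 2000.

\bibitem[Fathi(2018)]{F18}
M.~Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. \emph{Electron. Commun. Probab.}, 23, 2018. arXiv:1806.06389.

\bibitem[Fathi(2019)]{F19}
M.~Fathi. Stein kernels and moment maps. \emph{Ann. Probab.}, 47, 2019. arXiv:1804.04699.

\bibitem[Koelewijn and T\'oth(2021)]{KT21}
P.J.W.~Koelewijn and R.~T\'oth. Incremental stability and performance analysis of discrete-time nonlinear systems using the LPV framework. arXiv:2103.10819, 2021.

\bibitem[Kurdyukov et~al.(2010)]{KMT10}
A.P.~Kurdyukov, E.A.~Maximov and M.M.~Tchaikovsky. Anisotropy-based bounded real lemma. \emph{Proc. 19th Int. Symp. on Mathematical Theory of Networks and Systems}, Budapest, 2010.

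\bibitem[Kurdyukov et~al.(2021)]{KABG21}
A.P.~Kurdyukov, O.G.~Andrianova, A.A.~Belov and D.A.~Goldin. Between the LQG/$H_2$ and $H_\infty$ control theories (in Russian). \emph{Avtomatika i Telemekhanika}, no.~4, 2021.

\bibitem[Lehec(2009)]{L09}
J.~Lehec. A direct proof of the functional Santal\'o inequality. \emph{C. R. Acad. Sci. Paris, S\'er.~I}, 347, 55--58, 2009.

\bibitem[Maximov et~al.(2012)]{MKV12}
E.A.~Maximov, A.P.~Kurdyukov and I.G.~Vladimirov. Anisotropic norm bounded real lemma for linear discrete time varying systems. arXiv:1208.4081, 2012.

\bibitem[Tchaikovsky et~al.(2011)]{TKT11}
M.M.~Tchaikovsky, A.P.~Kurdyukov and V.N.~Timin. A convex formulation of strict anisotropic norm bounded real lemma. arXiv:1108.5140, 2011.

\bibitem[Tchaikovsky and Timin(2017)]{TT17}
M.M.~Tchaikovsky and V.N.~Timin. Synthesis of anisotropic suboptimal control for linear time-varying systems on finite time horizon (in Russian). \emph{Avtomatika i Telemekhanika}, no.~7, 39--56, 2017.

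\bibitem[Vladimirov(2019)]{V19}
I.G.~Vladimirov. Anisotropy-based robust performance criteria for statistically uncertain linear continuous time invariant stochastic systems. arXiv:1903.01692, 2019.

\bibitem[Vladimirov et~al.(1995)]{VKS95}
I.G.~Vladimirov, A.P.~Kurdyukov and A.V.~Semyonov. Anisotropy of signals and the entropy of linear stationary systems. \emph{Doklady Math.}, 51, 388--390, 1995.

\bibitem[Vladimirov et~al.(2006)]{VDK06}
I.G.~Vladimirov, P.~Diamond and P.~Kloeden. Anisotropy-based robust performance analysis of finite horizon linear discrete time varying systems. \emph{Autom. Remote Control}, 67(8), 1265--1282, 2006.

\bibitem[Yurchenkov(2021)]{Y21}
A.V.~Yurchenkov. Lemma on boundedness of the anisotropic norm for systems with multiplicative noises under a noncentered disturbance (in Russian). \emph{Avtomatika i Telemekhanika}, no.~1, 2021.

\end{thebibliography}

\appendix

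\section{Entropy--variance inequality}
\label{app:ent}

The proof of Lemma~\ref{lem:ent} uses three published results.
\begin{itemize}
\item[(I)] \citep[Theorem~1.1]{BB13}. Let $\Omega\subset\mR^\ell$ be a convex body with $0$ in its interior, and let $\rho$ be a smooth positive function on $\mR^\ell$ with $\int_\Omega v\rho(v)\,\rd v=0$. Then there is a smooth convex $\varphi:\mR^\ell\to\mR$ such that $\nabla\varphi$ is a diffeomorphism onto the interior of $\Omega$ and
\begin{equation}
\label{MA}
 \rho(\nabla\varphi)\det\nabla^2\varphi=\re^{-\varphi}.
\end{equation}
\item[(II)] \citep[Theorem~4.1]{BL76}. Let $Y$ have the density $\re^{-\varphi}$, with $\varphi\in C^2$ and $\nabla^2\varphi\succ0$. Then every bounded $C^1$ function $\zeta$ satisfies
\[
 \var\zeta(Y)\le\bE\big(\nabla\zeta(Y)^\rT(\nabla^2\varphi(Y))^{-1}\nabla\zeta(Y)\big).
\]
\item[(III)] (The functional Santal\'o inequality of Artstein-Avidan, Klartag and Milman, in the form of \citealp[Theorem~2]{L09}.) Let Borel functions $\varphi,\psi:\mR^\ell\to(-\infty,+\infty]$ satisfy $\varphi(y)+\psi(v)\ge y^\rT v$ for all $y,v$. If $\re^{-\varphi}$ is a probability density with zero mean, then $\int\re^{-\psi}\le(2\pi)^\ell$.
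\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
First suppose that the density of $V$ is the restriction of a smooth positive function $\rho$ to a closed ball $\Omega$. Translating $V$ and the argument of $F$, we may assume $\bE V=0$. Take $\varphi$ from (I). By (\ref{MA}) and a change of variables, $\re^{-\varphi}$ is the density of a random vector $Y$, and we may take $V=\nabla\varphi(Y)$. A log-concave density has finite moments. Translating the argument of $\varphi$ preserves (\ref{MA}), so we may assume $\bE Y=0$. Put $H:=\nabla^2\varphi(Y)$, which is positive definite by convexity and (\ref{MA}).

Integration by parts gives
\begin{equation}
\label{parts}
 \bE\Tr H=\bE|V|^2=\var V,\qquad\bE(Y^\rT V)=\ell .
\end{equation}
To justify this, let $\xi(y)$ be either $\nabla\varphi(y)$ or $y$. Let $\chi\ge0$ be smooth, compactly supported and radially nonincreasing, with $\chi(0)=1$. Then
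\[
 \bE\big(\chi(Y/s)\operatorname{div}\xi(Y)\big)=\bE\big(\chi(Y/s)\,\xi(Y)^\rT V\big)-s^{-1}\bE\big(\nabla\chi(Y/s)^\rT\xi(Y)\big).
\]
Here $\operatorname{div}\xi\ge0$, $V$ is bounded and $\bE|\xi(Y)|<+\infty$. Monotone and dominated convergence as $s\to+\infty$ give (\ref{parts}).

Following \citet[Section~4]{F19}, apply (II) to each entry of $F\circ\nabla\varphi$ and sum. This gives $\var F(V)\le\bE\Tr(H\Lambda(V))$. By (\ref{parts}), the arithmetic-geometric mean inequality and Jensen's inequality,
\begin{align}
\nonumber
 \eta\var V-\var F(V)&\ge\bE\Tr\big(H(\eta I_\ell-\Lambda(V))\big)\\
\label{amgm}
 &\ge\ell\exp\frac{\bE\ln\det H+\bE\ln\det(\eta I_\ell-\Lambda(V))}{\ell}.
\end{align}
The expectations are finite. Indeed, $\ln\det H=-\ln\rho(V)-\varphi(Y)$ by (\ref{MA}), where $\ln\rho$ is bounded on $\Omega$ and $\varphi$ is Lipschitz. In particular,
\begin{equation}
\label{ldH}
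 \bE\ln\det H=\bh(V)-\bE\varphi(Y).
\end{equation}

Let $\psi$ be the Legendre transform of $\varphi$. Then $\psi(V)=Y^\rT V-\varphi(Y)$, so $\bE\psi(V)=\ell-\bE\varphi(Y)$ by (\ref{parts}). Jensen's inequality and (III) yield
\[
 \bh(V)-\bE\psi(V)=\bE\ln\frac{\re^{-\psi(V)}}{\rho(V)}\le\ln\int\re^{-\psi}\le\ell\ln(2\pi).
\]
Thus $\bE\varphi(Y)\le\ell\ln(2\pi\re)-\bh(V)$, and (\ref{ldH}) gives $\bE\ln\det H\ge2\bh(V)-\ell\ln(2\pi\re)$. Substituting this into (\ref{amgm}) proves (\ref{ent}) in the present case.

For a general $V$, let $V_\varepsilon:=V+\varepsilon\Gamma$, with $\Gamma$ standard Gaussian and independent of $V$. Its density $\rho_\varepsilon$ is smooth, positive and bounded, and has a finite second moment, so $\rho_\varepsilon\ln\rho_\varepsilon$ is integrable. We have proved (\ref{ent}) for $V_\varepsilon$ conditioned on a ball. Letting the radius tend to infinity gives (\ref{ent}) for $V_\varepsilon$ by dominated convergence.

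Finally, $\bh(V_\varepsilon)\ge\bh(V)$, the map $F$ is Lipschitz, and $\ln\det(\eta I_\ell-\Lambda(\cdot))$ is bounded and continuous. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{State-space factorization of the determinant}
\label{app:ric}

The following identity is due to \citet{MKV12}. We include a short proof along the lines of their outerness argument.

\begin{lem}
\label{lem:ric}
Let $q>0$ and $u\in\mR^\ell$. The recursion (\ref{RicR})--(\ref{RicS}) produces positive definite matrices $S_0,\ldots,S_N$ if and only if $q\Lambda(u)\prec I_\ell$. In that case $\det(I_\ell-q\Lambda(u))=\prod_{k=0}^N\det S_k$.
\end{lem}

\begin{proof}
Let $0\le t\le N$ and suppose that $S_0,\ldots,S_{t-1}\succ0$, so that $S_t$ is defined. Consider
\[
 \xi_{k+1}=A_k\xi_k+\sqrt qB_k\omega_k+M_k\nu_k,\qquad\zeta_k=C_k\xi_k+\sqrt qD_k\omega_k+\nu_k,\qquad\xi_0=0 .
\]
The inputs are independent and centred, with $\cov(\omega_k)=I_m$, $\cov(\nu_k)=S_k$ for $k<t$, and $\nu_t=0$. By (\ref{RicR}), $\cov(\xi_k)=R_k$ for $k\le t$. By (\ref{RicM}), $\cov(\xi_{k+1},\zeta_k)=0$ for $k<t$, so $\zeta_0,\ldots,\zeta_t$ are uncorrelated. By (\ref{RicS}), their covariances are $I_r,\ldots,I_r,I_r-S_t$.

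In stacked form, $\zeta=\sqrt qJ_t\omega+Q_t\nu$. Here $J_t$ is the part of $J(u)$ belonging to $[0,t]$, and $Q_t$ is block lower triangular with identity diagonal blocks. The last block column of $Q_t$ is that of the identity matrix, so comparing covariances gives
\[
 I-qJ_tJ_t^\rT=Q_t\diag(S_0,\ldots,S_t)Q_t^\rT .
\]
By causality, the left-hand side is a leading principal submatrix of $I-qJ(u)J(u)^\rT$. Induction on $t$ therefore shows that this matrix is positive definite exactly when all the $S_k$ are. Since $J(u)J(u)^\rT$ and $\Lambda(u)$ have the same nonzero eigenvalues, the first claim follows. Taking determinants at $t=N$ gives the second.
\end{proof}

\end{document}
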